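# A short proof of the Xu–Burke complexity theorem for monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence and complexity theorems of Xu and Burke for their interior point method for the monotone linear complementarity problem. The smoothing function enters through one scalar inequality, and the invariance of the neighborhood of the central path follows from a perturbed difference of squares. The proof covers the full original range of parameters and treats both Chen–Harker–Kanzow functions at once. For solvable problems with rational data of length $L$, and starting points of magnitude $2^{O(L)}$ in the neighborhood, it gives $O(\sqrt nL)$ iterations from a feasible start and $O(nL)$ iterations from the standard infeasible start.

**Key words.** linear complementarity – smoothing function – interior point method – iteration complexity

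## 1. Introduction

Let $q\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ satisfy $u^TMu\ge0$ for all $u$. These data define a *monotone linear complementarity problem*.

**LCP:** Find a point of the set

$$S:=\{(x,y):\ Mx-y+q=0,\ \ x\ge0,\ \ y\ge0,\ \ x^Ty=0\}.$$

Xu and Burke [12] obtained the first polynomial iteration bound for a path following method built on the Chen–Harker–Kanzow smoothing functions. Their Theorem 1 keeps the iterates near the central path. Their Theorem 2 gives the global linear rate, and for its proof they refer to Tseng [10]. In this note both theorems and the resulting complexity bounds are proved from first principles, for the same algorithm and the same parameters. The simplification lies in Theorem 1 and the lemma behind it. The remaining arguments are standard and are included for completeness.

The *central path* consists of the positive solutions of $Mx-y+q=0$ and $\theta_\mu(x_i,y_i)=0$, $i=1,\dots,n$, where $\mu>0$ and $\theta_\mu(a,b):=ab-\mu$; see [6]. Chen and Harker [2] and Kanzow [5] describe the same path by means of the functions

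$$\upsilon_\mu(a,b)=\frac{a+b}{2}-\sqrt{\frac{(a-b)^2}{4}+\mu},\qquad \psi_\mu(a,b)=\frac{a+b}{\sqrt2}-\sqrt{\frac{a^2+b^2}{2}+\mu}.$$

Write either function as $c-d$, where $c$ is the linear term and $d$ is the square root. For $a,b\ge0$ we have, in both cases,

$$c\ge0,\qquad d\ge\sqrt\mu,\qquad c^2-d^2=\theta_\mu(a,b).\tag{1}$$

Nothing else about these functions will be used.

Our model is the classical analysis of the primal Newton step. If that step multiplies $x_i$ by $1+z_i$, then the new complementarity product is $\mu(1+z_i)(1-z_i)$. This device appears in Roos and Vial [9] for linear programming, and recently in Ma, Végh and Vladu [7] for LCP with feasible iterates. The Xu–Burke step is a different one and allows infeasible iterates. We show that it obeys the same formula up to a perturbation, and that the parameter conditions of [12] leave enough room to bound this perturbation by the triangle inequality. Treating a change in the complementarity equation as an error term is familiar from inexact interior point methods; see Gondzio [4].

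Section 2 recalls the search direction and proves the scalar inequality. Section 3 contains the algorithm and its analysis. Section 4 compares the argument with that of [12].

Products and inequalities of vectors are componentwise, so that $xy=(x_iy_i)$ and $z^2=zz$. The inner product is $x^Ty$. We write $e$ for the vector of ones, $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and $\|\cdot\|$ for the Euclidean norm. Note that $\|uv\|\le\|u\|_\infty\|v\|\le\|u\|\,\|v\|$. A positive number divided by zero is read as $+\infty$.

## 2. The rescaled Newton directions

Fix one of the two smoothing functions. On the central path $c=d$, and differentiating the identity in (1) gives $2c\,\nabla(c-d)=(b,a)$ there. The direction of [12] is obtained by multiplying the Newton equation for $c-d$ by $2c$ and using the coefficients $(b,a)$ off the path as well. Accordingly, set

$$r_\mu(a,b):=2c(c-d),$$

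and let $R_\mu(x,y)$ be the vector with components $r_\mu(x_i,y_i)$. In [12] this vector is called $2\hat\Psi_\mu(x,y)$ or $2\hat\Upsilon_\mu(x,y)$. With $s:=Mx-y+q$ and $0<\gamma<1$, the rescaled Newton equations are

$$M\Delta x-\Delta y=-\gamma s,\tag{2}$$

$$y\,\Delta x+x\,\Delta y=-R_\mu(x,y).\tag{3}$$

**Lemma 1.** *For $a,b\ge0$ and $\mu>0$,*

$$0\le r_\mu(a,b)-\theta_\mu(a,b)\le\frac{\theta_\mu(a,b)^2}{\mu}.$$

*Remark 1.* The two equalities in the proof are forms of the identities (14) and (13) of [12], the second of which is credited there to B. Chen. The difference lies in the last step, which needs no proximity to the central path.

*Proof.* By (1),

$$2c(c-d)-(c^2-d^2)=(c-d)^2=\frac{\theta_\mu(a,b)^2}{(c+d)^2}\le\frac{\theta_\mu(a,b)^2}{\mu}.\qquad\square$$

## 3. The algorithm

The following is the method of [12].

**Algorithm 1.** Choose $0<\beta_1<\beta_2<1$ such that

$$\delta:=\beta_2(1-\beta_1)-2\beta_1>0,\qquad \kappa:=\frac{\beta_1^2}{2(1-\beta_1)}+2\beta_1\beta_2+\beta_2^2(1-\beta_1)<\beta_1,\tag{4}$$

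and put

$$\eta_1:=\frac{\beta_1-\kappa}{\sqrt n+\beta_1}\in(0,1).\tag{5}$$

Start from any point $(x^0,y^0,\mu^0)$ of the neighborhood

$$\mathcal N:=\{(x,y,\mu)>0:\ \|xy-\mu e\|\le\beta_1\mu\}.$$

At $(x,y,\mu)=(x^k,y^k,\mu^k)$, with residual $s=s^k:=Mx^k-y^k+q$, let $\gamma^k$ be the largest $\gamma\in(0,\eta_1]$ for which

$$\|R_\mu(x,y)+\gamma xs\|\le\beta_2\big(\mu-\|xy-\mu e\|\big).\tag{6}$$

Solve (2)–(3) with $\gamma=\gamma^k$, and set

$$(x^{k+1},y^{k+1},\mu^{k+1}):=\big(x+\Delta x,\ y+\Delta y,\ (1-\gamma^k)\mu\big).$$

*Remark 2.* Conditions (4) and (5) are exactly (19) and (20) of [12], which are used there with $\psi_\mu$. One admissible pair is $(\beta_1,\beta_2)=(0.09,0.2)$. For $\upsilon_\mu$, Xu and Burke double the first term of $\kappa$, which restricts the parameters further and decreases $\eta_1$. That version is covered too, since the proofs of Theorems 1 and 2 allow any smaller positive $\eta_1$.

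The first theorem describes a single iteration.

**Theorem 1.** *Assume (4) and (5), and let $(x^k,y^k,\mu^k)\in\mathcal N$. Then $\gamma^k$ exists and satisfies*

$$\gamma^k\ge\min\Big\{\eta_1,\ \frac{\delta\mu^k}{\|x^ks^k\|}\Big\},\tag{7}$$

*the equations (2)–(3) have a unique solution, and $(x^{k+1},y^{k+1},\mu^{k+1})\in\mathcal N$.*

*Proof.* Since $\delta>0$, we have $4\beta_1\beta_2<\kappa<\beta_1$. Hence $2\beta_1<\beta_2<\frac14$, and so

$$\kappa\ \ge\ \beta_2^2+\beta_1\big(\tfrac12\beta_1+\tfrac74\beta_2\big)\ \ge\ \beta_2^2+\tfrac54\beta_1(\beta_1+\beta_2).\tag{8}$$

Drop the index $k$, mark the new iterate by a prime, and define $w,h,z$ by

$$xy=\mu(e+w),\qquad R_\mu(x,y)=\mu(w+h),\qquad \Delta x=xz.$$

Then $\|w\|\le\beta_1$. Lemma 1 says that $0\le h\le w^2$, so $\|h\|\le\beta_1^2$.

The left side of (6) is at most $2\beta_1\mu+\gamma\|xs\|$, and the right side is at least $(2\beta_1+\delta)\mu$. As (6) is a closed condition on $\gamma$, the largest admissible $\gamma$ exists and satisfies (7).

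Eliminating $\Delta y$ turns (2)–(3) into

$$Az=-\big(R_\mu(x,y)+\gamma xs\big),\qquad A:=XY+XMX.$$

By monotonicity, $\|u\|\,\|Au\|\ge u^TAu\ge\mu(1-\|w\|)\|u\|^2$ for all $u$. Thus $A$ is invertible, and (6) gives $\|z\|\le\beta_2<\frac14$.

Now $x'=x(e+z)$, while (3) reads $xy'=\mu\big(e-z-(wz+h)\big)$. Multiplying the latter by $e+z$, we obtain

$$e-\frac{x'y'}{\mu}=z^2+(e+z)(wz+h).\tag{9}$$

The right side has norm at most $\beta_2^2+\frac54(\beta_1\beta_2+\beta_1^2)$, which is at most $\kappa$ by (8). Since $\gamma\le\eta_1$, it follows that

$$\|x'y'-(1-\gamma)\mu e\|\le(\kappa+\gamma\sqrt n)\mu\le\beta_1(1-\gamma)\mu.$$

In particular $x'y'>0$. As $x'=x(e+z)>0$, we also have $y'>0$. $\square$

The next result is Theorem 2 of [12]. Its proof compares the iterate with a convex combination of the starting point and a solution, as is customary for infeasible interior point methods [8, 10, 11].

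**Theorem 2.** *Algorithm 1 is well defined, and for all $k\ge0$,*

$$(x^k,y^k,\mu^k)\in\mathcal N,\qquad \mu^k=\mu^0\prod_{j<k}(1-\gamma^j),\qquad s^k=\frac{\mu^k}{\mu^0}\,s^0.\tag{10}$$

*The sequence $\{(x^k,y^k)\}$ is bounded if and only if $S\ne\emptyset$. In that case, for any $(x^*,y^*)\in S$ and all $k$, we have $\gamma^k\ge\eta:=\min\{\eta_1,\eta_2\}$, and hence $\mu^k\le(1-\eta)^k\mu^0$, where*

$$\eta_2:=\frac{\delta\mu^0\min_iy^0_i}{C\,\|s^0\|_\infty},\qquad C:=(1+\beta_1)n\mu^0+(x^0)^Ty^0+(x^*)^Ty^0+(x^0)^Ty^*.$$

*Proof.* Equation (2) gives $s^{k+1}=(1-\gamma^k)s^k$, so (10) follows from Theorem 1 by induction. Substituting into (7), we get

$$\gamma^k\ge\min\Big\{\eta_1,\ \frac{\delta\mu^0}{\|x^k\|_1\|s^0\|_\infty}\Big\}.\tag{11}$$

If the iterates are bounded, then (11) keeps $\gamma^k$ away from zero. By (10), $\mu^k$, $s^k$ and $x^ky^k$ then tend to zero, so any cluster point of the iterates lies in $S$.

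Conversely, let $(x^*,y^*)\in S$. Put $\nu:=\mu^k/\mu^0\in(0,1]$ and

$$(\bar x,\bar y):=\nu(x^0,y^0)+(1-\nu)(x^*,y^*).$$

This pair has the same residual $\nu s^0$ as $(x^k,y^k)$. Therefore $y^k-\bar y=M(x^k-\bar x)$, and $(x^k-\bar x)^T(y^k-\bar y)\ge0$. It follows that

$$\nu\big[(y^0)^Tx^k+(x^0)^Ty^k\big]\le\bar y^Tx^k+\bar x^Ty^k\le(x^k)^Ty^k+\bar x^T\bar y\le\nu C,$$

where the last step uses $x^ky^k\le(1+\beta_1)\nu\mu^0e$ and $(x^*)^Ty^*=0$. So the iterates are bounded, with $\|x^k\|_1\le C/\min_iy_i^0$, and (11) gives $\gamma^k\ge\eta$. $\square$

We turn to the complexity bounds. The parameters $\beta_1,\beta_2$ are fixed, and iterations are counted in exact arithmetic. The bound on the size of the starting point below is the usual convention, which [12] leaves implicit. For an arbitrary start in $\mathcal N$, the same proof applies with $L+\log(1+\mu^0+\|s^0\|_\infty)$ in place of $L$.

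**Corollary 1.** *Let $(M,q)$ be rational with binary length $L$, let $S\neq\emptyset$, and suppose that $\mu^0$ and $\|s^0\|_\infty$ are at most $2^{O(L)}$. After $O(L/\eta)$ iterations of Algorithm 1, a point of $S$ can be recovered by solving $O(n)$ linear systems. The number of iterations is*

*(a) $O(\sqrt nL)$ if $\eta_2^{-1}=O(\sqrt n)$, and in particular if $s^0=0$;*

*(b) $O(nL)$ if $(x^0,y^0,\mu^0)=(\rho_pe,\rho_de,\rho_p\rho_d)$, where $\rho_p,\rho_d>0$ and, for some $(x^*,y^*)\in S$,*

$$\rho_p\ge\frac{\|x^*\|_1}{n},\qquad \rho_d\ge\max\Big\{\frac{\|y^*\|_1}{n},\ \|\rho_pMe+q\|_\infty\Big\}.$$

*Proof.* By (5), $\eta_1^{-1}=O(\sqrt n)$. If $s^0=0$, then $\eta_2=\infty$. In case (b) we have $C\le(4+\beta_1)n\mu^0$ and $\|s^0\|_\infty\le2\rho_d$, so $\eta_2^{-1}\le2(4+\beta_1)n/\delta$. Thus (a) and (b) follow from the first assertion, which is the usual rounding argument (cf. [6]).

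Let $I:=\{i:x_i^k\le y_i^k\}$, and let $P$ be the polyhedron of all $(u,v,t)\ge0$ in $\mathbb R^{2n+1}$ with

$$\|Mu-v+q\|_\infty\le t,\qquad u_i\le t\ \ (i\in I),\qquad v_i\le t\ \ (i\notin I).$$

If $(u,v,0)\in P$, then $(u,v)\in S$. After denominators are cleared row by row, Cramer's rule and Hadamard's inequality show that each vertex of $P$ has $t=0$ or $t\ge2^{-KL}$, where $K$ is an absolute constant. Since $x^ky^k\le2\mu^ke$, the point $(x^k,y^k,t_k)$ lies in $P$ for $t_k:=\max\{\sqrt{2\mu^k},\|s^k\|_\infty\}$. By Theorem 2, $t_k<2^{-KL}$ after $O(L/\eta)$ iterations.

At a point of $P$ that is not a vertex, take a nonzero direction in the null space of the active constraints. Orient it so that $t$ does not increase and some coordinate decreases. Move along it until a new constraint becomes active, which must happen because $P$ lies in the nonnegative orthant. Each move raises the rank of the active constraints. Hence at most $2n+1$ moves lead from $(x^k,y^k,t_k)$ to a vertex with $t\le t_k$, and there $t=0$. $\square$

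## 4. Concluding remarks

The bound $\|z\|\le\beta_2$ and the final allowance $\gamma\sqrt n$ for the decrease of $\mu$ are obtained as in [12], which follows [10]. The main part of the proof in [12] lies between these two steps. It uses:

- a four-part lemma on the smoothing function;
- a lower bound on $x_i+y_i$ inside the neighborhood;
- a componentwise estimate of the new products, followed by a passage through the 1-norm;
- a second application of the monotonicity inequality, to control $z^TXYz$;
- a check that the resulting bound increases with the distance from the central path.

Here these are replaced by the one-line Lemma 1, the numerical inequality (8), and the identity (9).

The shorter proof also gives slightly more. It shows that $\upsilon_\mu$ needs no separate parameter conditions. Moreover, the smoothing function is used only through $\|h\|\le\beta_1^2$. All results of Section 3 therefore remain true if, at each iteration, $R_\mu(x,y)$ is replaced in both (3) and (6) by any vector within distance $\beta_1^2\mu$ of $xy-\mu e$. The classical Newton direction is the case $h=0$.

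The argument does depend on the positivity of the iterates. For non-interior smoothing methods, global linear convergence was established by Burke and Xu [1]. A polynomial bound for a smoothing Newton method in symmetric cone programming was recently obtained by Dai, Diao, Liu and Zhang [3], using self-concordant convex–concave functions. Those results concern other algorithms and are not recovered here.
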